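\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\FD}{F_{\calD}}
\newcommand{\FP}{F_{\calP}}
\newcommand{\Og}{\mathcal{O}_g}
\newcommand{\OH}{\mathcal{O}_H}
\newcommand{\tO}{\tilde O}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\none}{\textsc{none}}
\newcommand{\Eig}{\mathrm{Eig}}
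\newcommand{\drift}{\mathrm{drift}}
\newcommand{\prog}{\mathrm{progress}}

\title{Private Non-Convex Optimization:\\ Sharper Curvature Bounds and an Optimal Sampling Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study differentially private algorithms that return a point where a smooth non-convex risk has gradient norm at most $\alpha$ and no Hessian eigenvalue below $-\gamma$. Write $\xi=\sqrt d/(n\eps)$. For the empirical risk, the best polynomial-time guarantee is $\alpha=\tO(\xi^{2/3})$ with $\gamma=\tO(\xi^{1/3})$, due to Ganesh, Liu, Oh and Thakurta. For the population risk it is $\alpha=\tO(n^{-1/3}+\xi^{1/2})$ with $\gamma=\tO(n^{-1/6}+\xi^{1/4})$, due to Liu and Talwar.

We improve the curvature bound for both risks to $\gamma=\tO(\min\{\xi^{2/5},\sqrt d\,\alpha\})$, in polynomial time and under the same assumptions. The same output has $\alpha=\tO(\xi^{2/3})$ in the empirical case and $\alpha=\tO(n^{-1/2}+\xi^{2/3})$ in the population case. The term $n^{-1/2}$ is optimal. The proofs combine a gradient tracker that pays only for the quadratic variation of the saddle-escape steps, a gap-free private eigenvector routine, and a private reweighting of the sample that removes the bias of data reuse in operator norm.
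\end{abstract}

\section{Introduction}

A randomized algorithm $\mathcal A$ is $(\eps,\delta)$-differentially private (DP) \cite{DMNS06} if
\[
\Pr[\mathcal A(\calD)\in\mathcal R]\le e^{\eps}\Pr[\mathcal A(\calD')\in\mathcal R]+\delta
\]
for every event $\mathcal R$ and every two datasets $\calD,\calD'$ that differ by replacing one record. We want to train a model under this constraint when the loss $f(\cdot;z):\R^d\to\R$ is smooth and non-convex. Given $\calD=(z_1,\dots,z_n)$, the objective is either the empirical risk $\FD(x)=\frac1n\sum_if(x;z_i)$ or, for records drawn i.i.d.\ from $\calP$, the population risk $\FP(x)=\E_{z\sim\calP}f(x;z)$.

A small gradient does not distinguish a local minimum from a saddle point, so one also asks for a bound on the negative curvature.

\begin{definition}[Second-order stationary point]
A point $x$ is an $(\alpha,\gamma)$-SOSP of $F$ if $\|\nabla F(x)\|\le\alpha$ and $\nabla^2F(x)\succeq-\gamma I$. When $\nabla^2F$ is $\rho$-Lipschitz, an $(\alpha,\sqrt{\rho\alpha})$-SOSP is called an $\alpha$-SOSP.
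\end{definition}

Throughout, $\xi=\sqrt d/(n\eps)$. Ganesh, Liu, Oh and Thakurta \cite{GLOT23} find an $\alpha$-SOSP of $\FD$ with $\alpha=\tO(\xi^{2/3})$, and state the rate $\tO(n^{-1/3}+\xi^{3/7})$ for $\FP$. Tao et al.\ \cite{Tao25} identified a gap in the population analysis. Liu and Talwar \cite{LT25} repaired it and reached $\tO(n^{-1/3}+\xi^{1/2})$. To our knowledge these remain the best published polynomial-time rates; see also \cite{XTD26}. In all of them the curvature tolerance is the square root of the gradient tolerance. We show that the same data support a polynomially smaller curvature tolerance, and that passing from $\FD$ to $\FP$ adds only $\tO(n^{-1/2})$ to the gradient norm.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c||c|c|c|c|}
\hline
&\multicolumn{2}{c|}{Empirical risk}&\multicolumn{2}{c|}{Population risk}\\
&gradient $\alpha$&curvature $\gamma$&gradient $\alpha$&curvature $\gamma$\\
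\hline
\cite{GLOT23}&$\xi^{2/3}$&$\xi^{1/3}$&$n^{-1/3}+\xi^{3/7}$&$n^{-1/6}+\xi^{3/14}$\\
\cite{LT25}&--&--&$n^{-1/3}+\xi^{1/2}$&$n^{-1/6}+\xi^{1/4}$\\
This paper&$\xi^{2/3}$&$\min\{\xi^{2/5},\sqrt d\,\alpha\}$&$n^{-1/2}+\xi^{2/3}$&$\min\{\xi^{2/5},\sqrt d\,\alpha\}$\\
\hline
Lower bound \cite{ABG22}&$\xi$&--&$n^{-1/2}+\xi$&--\\
\hline
\end{tabular}
\caption{Polynomial-time guarantees for $\xi=\sqrt d/(n\eps)\le1$. Logarithmic factors and the parameters of the loss are suppressed. The lower bounds are stated in \cite{ABG22} for Lipschitz smooth losses.}
\label{tab:1}
\end{table}

\subsection{Main results}

Table~\ref{tab:1} lists the rates.

\paragraph{Empirical risk.} Theorem~\ref{thm:emp} finds an $(\tO(\xi^{2/3}),\tO(\xi^{2/5}))$-SOSP of $\FD$. The number of records needed for curvature tolerance $\gamma$ thus falls from $\sqrt d/(\eps\gamma^3)$ to $\sqrt d/(\eps\gamma^{5/2})$, with no loss in the gradient rate. Theorem~\ref{thm:lowdim} gives the alternative bound $\gamma=\tO(\sqrt d\,\xi^{2/3})$. It is the better one for $d\le(n\eps)^{8/19}$, and in fixed dimension it doubles the exponent of \cite{GLOT23}.

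\paragraph{Population risk.} Theorem~\ref{thm:pop} finds an $(\tO(n^{-1/2}+\xi^{2/3}),\tO(\xi^{2/5}))$-SOSP of $\FP$. This improves both terms of the gradient bound of \cite{LT25}, and it is minimax optimal in $\alpha$ up to logarithms when $d\le\eps^2\sqrt n$. The number of records needed for curvature tolerance $\gamma$ falls from $\gamma^{-6}+\sqrt d/(\eps\gamma^4)$ to $\sqrt d/(\eps\gamma^{5/2})$.

\paragraph{Limitations.} We do not improve the exponent $2/3$ for the empirical gradient norm, and we prove no matching lower bound for $\gamma$. Our algorithms evaluate Hessians and make many passes over the data, whereas the population algorithms of \cite{GLOT23,LT25} make one pass.

\subsection{Our techniques}

\paragraph{Curvature.} Reaching tolerance $\gamma$ can take $\gamma^{-3}$ escape steps, each of length $\gamma$. Two costs must be kept in check.

The first is the cost of keeping a gradient estimate along this path. Private variance-reduced estimators \cite{ABG22,GLOT23,LT25}, which descend from SPIDER \cite{FLLZ18}, in effect pay for the length of the path. Here the length is $\gamma^{-2}$, which is too much once $\gamma\ll\sqrt\alpha$. We give every escape step a random sign, as is common in non-private work \cite{XJY18,ACD20}. The escape steps then form a martingale, and an estimator on a dyadic tree, as in \cite{ABG22}, pays only for their quadratic variation $\gamma^{-1}$. The random sign also lets an escape step make progress in expectation when the gradient is much larger than $\gamma^2$.

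The second is the cost of the escape directions. Perturbing a whole Hessian loses a factor $\sqrt d$. Perturbing one good direction loses a factor $\gamma^{-1/2}$, because the noise lands on large positive eigenvalues. We first release a noisy sketch of a matrix exponential at low temperature. We then clean it with filters of geometrically increasing temperature. Each filter is less sensitive than the previous one, so it needs less noise, and it damps the noise added before it. Sketches of this kind appear in online learning \cite{CDST19}, and alternating multiplication with noise is the idea of the noisy power method \cite{HP14}.

\paragraph{Reusing the sample.} An $\eps$-DP algorithm can overfit by about $\eps$. However, given its transcript, there are weights $1\pm O(\eps)$ on the records that make all its queries accurate to $\tO(n^{-1/2})$. We learn such weights online by comparison with a second block of data. The second block is consulted so little that it has privacy parameter $\eps/2$. It is corrected in turn by a third block, and so on, until the overfitting is negligible. For Hessian queries the comparison is in operator norm, and our eigenvector routine supplies the direction of each correction.

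\subsection{Further related work}

Private second-order guarantees go back to \cite{WCX19}. Gao and Wright \cite{GW23} already keep the two tolerances separate. They perturb full Hessians and use no variance reduction, which costs $d$ in place of $\sqrt d$ and gives the exponent $1/2$ for the gradient. Lowy, Ullman and Wright \cite{LUW24} improve on \cite{GLOT23} in exponential time by using a warm start. Their idea combines with our theorems (Corollary~\ref{cor:warm}).

That privacy limits overfitting was shown in \cite{DFH15a,BNS16} and applied to non-convex optimization in \cite{ZCH20}. This route needs $\tO(\sqrt k/\alpha^2)$ samples for $k$ adaptive scalar queries of accuracy $\alpha$. Whether $\tO(\sqrt k/\alpha+1/\alpha^2)$ samples suffice is the question taken up by Gribelyuk et al.\ \cite{GLL26}. The scalar case of Lemma~\ref{lem:cal} is a statement of this type, and we claim no novelty for it as a result on adaptive queries. We need a private transcript and accuracy in operator norm, so we give a full proof. The construction borrows from private multiplicative weights \cite{HR10,LVS21}, the reusable holdout \cite{DFH15b}, and the posterior view of generalization \cite{JLN20}. The reduction from vector to scalar queries is from \cite{FGV17}.

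\section{Preliminary}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Records lie in a standard Borel space $\calZ$. Fix $\eps\in(0,1]$ and $\delta,\omega\in(0,1/2)$, and put
\[
\iota=\Big\lceil C_0\log\frac{2nd}{\delta\omega}\Big\rceil,\qquad \Lambda=C_1\iota^5,
\]
where $C_0,C_1$ are large absolute constants. The notation $\tO$ hides powers of $\iota$. A probability is \emph{negligible} if it is at most $e^{-\iota}$ times a fixed polynomial in $n,d,\iota$. We choose $C_0$ so that the negligible probabilities below sum to at most $\omega$, and so that $2e^{-\iota}\le\delta$. Running time counts real arithmetic, Gaussian samples, eigendecompositions, and evaluations of $\nabla f$ and $\nabla^2f$.

\begin{fact}\label{fact:tails}
A standard Gaussian scalar, $p$-vector and $p\times p$ matrix have norm at most $\sqrt{2\iota}$, $\sqrt p+\sqrt{2\iota}$ and $2\sqrt p+\sqrt{2\iota}$ respectively, each except with probability $2e^{-\iota}$. A uniform unit vector $u\in\R^d$ satisfies $\Pr[|u_1|>t]\le2e^{-dt^2/2}$.
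\end{fact}

\begin{theorem}[Matrix Azuma inequality, \cite{Tro12}]\label{thm:azuma}
If $X_1,\dots,X_m$ are symmetric $p\times p$ martingale differences with $\|X_i\|\le c$, then $\Pr[\|\sum_iX_i\|\ge t]\le2p\,e^{-t^2/(8mc^2)}$.
\end{theorem}

Our algorithms consist of a bounded number of \emph{releases}. Each release is a random outcome whose law depends on the dataset and on the earlier outcomes. The list of all outcomes, including data-independent coins, is the \emph{transcript}. The sensitivity of a statistic is its largest change between neighboring datasets, with the earlier outcomes held fixed.

\begin{definition}[Cost]
Fix the earlier outcomes. A release $y\sim Q_\calD$ has cost $c(y)\ge0$ if, for all neighbors $\calD,\calD'$ and all $\lambda\ge1$ with $\lambda^2\sup_yc(y)\le1/16$,
\[
\E_{y\sim Q_\calD}\exp\big(\lambda\ell(y)-\lambda^2c(y)\big)\le1,\qquad\text{where }\ell=\log\frac{dQ_\calD}{dQ_{\calD'}}.
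\]
\end{definition}

The next lemma is a form of the moments accountant \cite{ACG16}. Part (iii) is a version of the sparse vector technique without a hidden threshold, in the spirit of \cite{CL23}.

\begin{lemma}\label{lem:acct}
If the costs along every possible transcript sum to at most $\eps^2/(16\iota^2)$, then the transcript is $(\eps,2e^{-\iota})$-DP. Moreover:
\begin{itemize}
\item[(i)] Adding $\calN(0,\sigma^2I)$ to a vector of sensitivity $s$ has cost $s^2/\sigma^2$.
\item[(ii)] If a matrix $R$ has Frobenius sensitivity $s$ and $g$ is a standard Gaussian vector, releasing $(g,\,Rg+\calN(0,\sigma^2I))$ has cost $2s^2/\sigma^2$.
\item[(iii)] If a real number $u$ has sensitivity $s$, the \emph{test} that fires with probability $e^u/(1+e^u)$ has cost $4s^2$ when it fires and cost $0$ otherwise.
\end{itemize}
\end{lemma}

The definition and the lemma also apply to neighbors that differ inside a given block of records. A release that does not read the block then has cost $0$ on it.

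\section{Convergence to Stationary points}\label{sec:main}

Let $F$ be the risk under consideration, either $\FD$ or $\FP$.

\begin{assumption}\label{ass}
Every $f(\cdot;z)$ is twice differentiable, $G$-Lipschitz and $M$-smooth on $\R^d$. The Hessian of $F$ is $\rho$-Lipschitz, and $F(0)-\inf F\le B$.
\end{assumption}

This is slightly weaker than the assumption in \cite{GLOT23,LT25}, where every loss has a $\rho$-Lipschitz Hessian. Our privacy guarantees use only the first sentence.

\begin{definition}[Oracles]
Fix tolerances $\alpha,\gamma$.
\begin{itemize}
\item[(1)] The gradient oracle $\Og(q,s)$ receives a function $q:\calZ\to\R^d$ with $\|q\|\le s$ pointwise. Its answer is \emph{correct} if it is within $\alpha/(8\iota)$ of the mean of $q$. The mean is over $\calD$ if $F=\FD$, and over $\calP$ if $F=\FP$.
\item[(2)] The curvature oracle $\OH(x)$ returns a unit vector or the symbol \none. A vector $v$ is \emph{correct} if $v^\top\nabla^2F(x)v\le-\gamma/2$. The answer \none\ is \emph{correct} if $\nabla^2F(x)\succeq-\gamma I$.
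\end{itemize}
\end{definition}

\subsection{Meta framework}

For an integer $t\ge1$, let $t^-$ be $t$ minus the largest power of two dividing $t$. Put
\[
V=G^2+\frac{160\,\iota\,GBM}{\alpha},\qquad K=1+\frac{48B\rho^2}{\gamma^3}.
\]

\begin{algorithm}[ht]
\caption{Dyadic Spider with random escapes}\label{alg:meta}
\begin{algorithmic}[1]
\FOR{$2\iota$ runs}
\STATE $x_0=0$, $\drift=0$, $\prog=0$
\FOR{$t=0,1,2,\dots$}
\STATE If $t=0$, set $q=\nabla f(x_0;\cdot)$ and $s_0=G$
\STATE If $t\ge1$, set $q=\nabla f(x_t;\cdot)-\nabla f(x_{t^-};\cdot)$ and $s_t=\min\{2G,\,M\|x_t-x_{t^-}\|\}$
\STATE Add $s_t^2$ to $\drift$. If $\drift>V$ or $\prog>4B$, abandon this run
\STATE $g_t=g_{t^-}+\Og(q,s_t)$, where $g_{0^-}=0$
\IF{$\|g_t\|>\alpha/2$}
\STATE $x_{t+1}=x_t-\frac{\alpha}{4M}\,g_t/\|g_t\|$; add $\frac{\alpha^2}{16M}$ to $\prog$ \hfill(gradient step)
\ELSIF{$\OH(x_t)$ returns a vector $v$}
\STATE $x_{t+1}=x_t\pm\frac\gamma\rho v$ with a fresh uniform sign; add $\frac{\gamma^3}{12\rho^2}$ to $\prog$ \hfill(escape step)
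\ELSE
\STATE {\bf Return} $x_t$
\ENDIF
\ENDFOR
\ENDFOR
\STATE {\bf Return} $0$
\end{algorithmic}
\end{algorithm}

The two counters limit the use of the oracles, whatever they answer. A run of Algorithm~\ref{alg:meta} has at most $1+64BM/\alpha^2$ gradient steps and at most $K$ calls to $\OH$. Its calls to $\Og$ satisfy $\sum_ts_t^2\le V$. The following lemma says that these limits leave enough room.

\begin{lemma}\label{lem:meta}
Suppose that Assumption~\ref{ass} holds, that $\gamma\ge M\alpha/G$, and that no run has more than $2^{\iota-2}$ steps. Then the probability that all oracle answers are correct and the output is not an $(\alpha,\gamma)$-SOSP of $F$ is at most $e^{-\iota}$.
\end{lemma}

\subsection{Convergence to the SOSP of the empirical risk}

For $\FD$, the Gaussian mechanism implements $\Og$. For $\OH$ we use Algorithm~\ref{alg:eig}.

\begin{algorithm}[ht]
\caption{$\Eig(A,\tau)$, for a symmetric $p\times p$ matrix $A$}\label{alg:eig}
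\begin{algorithmic}[1]
\STATE $\beta=\tau/9$, \ $J=\lceil\log_4(8/\beta)\rceil$, \ $\sigma=\frac1{100}(\sqrt p+\sqrt{2\iota})^{-1}$, \ $\bar A=A-\lmin(A)I$
\STATE $R=e^{-\iota\bar A/\beta}/\|e^{-\iota\bar A/\beta}\|_F$
\STATE Release $6\iota$ independent vectors $Rg+\calN(0,\sigma^2I)$, with $g\sim\calN(0,I)$ fresh each time
\STATE Let $y_0$ be the longest of them, scaled to unit length
\FOR{$j=1,\dots,J$}
\STATE Release $y_j=e^{-\bar A/(2^j\beta)}y_{j-1}+\nu_j$, where $\nu_j\sim\calN(0,4^{-j}\sigma^2\|y_{j-1}\|^2I)$
\ENDFOR
\STATE {\bf Return} $y_J/\|y_J\|$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:eig}
Suppose that $\|A\|\le4$ on every dataset and that $A$ has sensitivity $s$ in operator norm. Let $p\le e^\iota$ and $e^{-\iota/2}\le\tau\le1$. Then $\Eig(A,\tau)$ has total cost $O(\iota^4ps^2/\tau^2)$. Except with negligible probability, its output $v$ satisfies $v^\top Av\le\lmin(A)+\tau$.
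\end{lemma}

No eigenvalue gap is assumed. The cost of $K\approx\gamma^{-3}$ calls is about $d/(n^2\gamma^5)$, and setting this equal to $\eps^2$ gives the exponent $2/5$.

\begin{theorem}[Empirical]\label{thm:emp}
Let Assumption~\ref{ass} hold for $F=\FD$. There is an $(\eps,\delta)$-DP algorithm, running in time polynomial in $n,d,\iota$, that with probability at least $1-\omega$ returns an $(\alpha,\gamma)$-SOSP of $\FD$ with
\[
\alpha=\Lambda\Big((GBM)^{1/3}\xi^{2/3}+G\xi\Big),\qquad
\gamma=\Lambda\,(BM^2\rho^2)^{1/5}\xi^{2/5}+\frac{M\alpha}{G}.
\]
\end{theorem}

\subsection{Convergence to the SOSP of the population risk}

A \emph{query} of size $p$ is a measurable function $q$ from $\calZ$ to the symmetric $p\times p$ matrices. We use $p=1$ and $p=d$. Write $S[q]$ for the average of $q$ over a block $S$ of records, and $\calP[q]$ for its mean. With a large absolute constant $C_2$, chosen before $C_1$, put
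\[
m=\Big\lfloor\frac n{2\iota}\Big\rfloor,\qquad
\theta=\frac{C_2\,\iota^{3/2}p^{1/4}}{\sqrt m},\qquad
\eps_j=2^{-j-3}\eps,\qquad L=\min\{j\ge1:\eps_j\le\theta\}.
\]
Then $L\le\iota$. A \emph{calibrator} (Algorithm~\ref{alg:cal}) owns $L$ disjoint blocks $S_1,\dots,S_L$ of $m$ records each. It keeps weight functions $w_1,\dots,w_{L-1}:\calZ\to\R$, which start as the constant $1$ and persist between calls. The role of $w_j$ is to make $S_j$ imitate $S_{j+1}$. As functions on $\calZ$, the weights are determined by the transcript. To run the algorithm it is enough to store their values on the $n$ records.

\begin{algorithm}[ht]
\caption{Calibrate$(q)$, for a query with $\|q\|\le1$ pointwise}\label{alg:cal}
\begin{algorithmic}[1]
\STATE $q_L=q$
\FOR{$j=L-1,\dots,1$}
\LOOP
\STATE $\Delta=S_j[w_jq_{j+1}]-S_{j+1}[q_{j+1}]$
\STATE Run the test of Lemma~\ref{lem:acct}(iii) with $u=\iota(\|\Delta\|/\theta-7)$. If it does not fire, leave the loop
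\STATE $(v_1,v_2)=\Eig(\mathrm{diag}(-\Delta,\Delta),\theta)$ with $v_1,v_2\in\R^p$, and $X=v_1v_1^\top-v_2v_2^\top$
\STATE Replace $w_j(z)$ by $w_j(z)-\theta\langle X,q_{j+1}(z)\rangle$, clipped to $[1-4\eps_j,1+4\eps_j]$
\STATE Abort if $w_j$ has now been updated more than $8\eps_j^2/\theta^2$ times in total
\ENDLOOP
\STATE $q_j=w_jq_{j+1}$
\ENDFOR
\STATE {\bf Return} the function $q_1$
\end{algorithmic}
\end{algorithm}

Since $\prod_j(1+4\eps_j)\le2$, every $q_j$ satisfies $\|q_j\|\le2$ pointwise. In particular $S_1[q_1]$ has sensitivity $4/m$.

\begin{lemma}\label{lem:cal}
Suppose that an algorithm submits polynomially many queries to a calibrator, each determined by the transcript so far. Suppose that its other releases do not read $S_2,\dots,S_L$, and that on every transcript they have total cost at most $\eps_1^2/(32\iota^2)$ on $S_1$. Then the transcript is $(\eps,\delta)$-DP with respect to the calibrator's records. If the dataset is i.i.d.\ from $\calP$, then except with negligible probability the calibrator never aborts and every call satisfies
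\[
\|S_1[q_1]-\calP[q]\|\le\kappa_p:=8\iota\theta=O\big(\iota^3p^{1/4}/\sqrt n\big).
\]
\end{lemma}

We give half of the data to a calibrator with $p=1$, which serves $\Og$. The other half goes to a calibrator with $p=d$, which serves $\OH$.

\begin{theorem}[Population]\label{thm:pop}
Let Assumption~\ref{ass} hold for $F=\FP$. There is an $(\eps,\delta)$-DP algorithm, running in time polynomial in $n,d,\iota$, that on $\calD\sim\calP^n$ returns with probability at least $1-\omega$ an $(\alpha,\gamma)$-SOSP of $\FP$ with
\begin{align*}
\alpha&=\Lambda\Big((GBM)^{1/3}\xi^{2/3}+G\xi+\frac G{\sqrt n}\Big),\\
\gamma&=\Lambda\Big((BM^2\rho^2)^{1/5}\xi^{2/5}+\frac{Md^{1/4}}{\sqrt n}\Big)+\frac{M\alpha}{G}.
\end{align*}
\end{theorem}

Because $d^{1/4}/\sqrt n\le\xi^{1/2}$, this gives $\gamma=\tO(\xi^{2/5})$ for constant $G,B,M,\rho$ and $\xi\le1$.

\begin{remark}[Comparison with $\alpha$-SOSP]
Suppose every loss has a $\rho$-Lipschitz Hessian, as in \cite{GLOT23}. Comparing the gradients at $x\pm tv$ for a unit vector $v$ gives $\|\nabla^2f(x;z)v\|\le G/t+\rho t/2$, so we may take $M\le\sqrt{2G\rho}$. For $\alpha\le G$, the bound of Theorem~\ref{thm:emp} then satisfies $\gamma=\tO(\sqrt{\rho\alpha}\,(\alpha/G)^{1/10})$. The extra term in Theorem~\ref{thm:pop} is $\tO(\sqrt{\rho G\xi})$. So both outputs are $\tO(\alpha)$-SOSPs for all values of the parameters.
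\end{remark}

\begin{remark}[The sampling term is necessary]
Take $f(x;z)=\sqrt{1+x_1^2}-zx_1$, where $z\in\{\pm1\}$ has mean $\mu$ or $-\mu$ and $\mu=c/\sqrt n$. Assumption~\ref{ass} holds with constant parameters. The two population gradients differ by $2\mu$ at every point, so a point with gradient norm below $\mu$ reveals the sign. For small $c$, no test on $n$ samples finds the sign with probability $2/3$.
\end{remark}

\section{Sharper bounds in moderate dimension}\label{sec:more}

\subsection{Polynomial time approach}

For small $d$ it is cheaper to track the whole Hessian on the same tree as the gradient. The escape directions are then obtained by post-processing.

\begin{theorem}\label{thm:lowdim}
Suppose in addition that every loss has a $\rho$-Lipschitz Hessian, and let $\chi=\max\{M/G,\rho/M\}$. Then Theorems~\ref{thm:emp} and~\ref{thm:pop} also hold with the same $\alpha$ and with $\gamma=\chi\sqrt d\,\alpha$.
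\end{theorem}

\subsection{Exponential time approach}

Following \cite{LUW24}, one can reduce $B$ by choosing the starting point with the exponential mechanism.

\begin{corollary}\label{cor:warm}
Under Assumption~\ref{ass}, suppose that a known ball of diameter $D$ contains a global minimizer of $F$, and treat $G,M,\rho,D$ as constants. Let $\zeta=d/(n\eps)$ for $F=\FD$ and $\zeta=d/(n\eps)+\sqrt{d/n}$ for $F=\FP$, and assume $\zeta\le1$. With probability at least $1-\omega$, an $(\eps,\delta)$-DP algorithm finds an $(\alpha,\gamma)$-SOSP with
\begin{align*}
\alpha&=\tO(\zeta^{1/3}\xi^{2/3}),&\gamma&=\tO(\zeta^{1/5}\xi^{2/5})&&\text{for }\FD,\\
\alpha&=\tO(\zeta^{1/3}\xi^{2/3}+n^{-1/2}),&\gamma&=\tO(\zeta^{1/5}\xi^{2/5}+d^{1/4}n^{-1/2})&&\text{for }\FP.
\end{align*}
\end{corollary}

For $\FD$, \cite{LUW24} has the same $\alpha$ and the larger $\gamma=\tO(\zeta^{1/6}\xi^{1/3})$. For $\FP$ it has $\alpha=\tO((\zeta/n)^{1/3}+(\zeta\xi)^{3/7})$ and $\gamma=\sqrt\alpha$.

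\section{Conclusion}

Under differential privacy, the curvature tolerance can be made polynomially smaller than the square root of the gradient tolerance without affecting the gradient rate. The population guarantees match the empirical ones up to sampling error. Two questions remain. The first is whether the exponents $2/3$ and $2/5$ can be beaten. Both come from composing over a path of released iterates, so an improvement may require keeping the iterates hidden. The second is how few gradient and Hessian evaluations suffice for these rates.

\appendix

\section{Omitted Proof of Section~\ref{sec:prelim}}

\subsection{Proof of Lemma~\ref{lem:acct}}

Take $\lambda=\iota/\eps$. Every release has $\lambda^2\sup c\le1/16$, since every possible transcript respects the budget. The product of the factors $e^{\lambda\ell-\lambda^2c}$ is therefore a supermartingale. So the total privacy loss $\ell_{\rm tot}$ has $\E e^{\lambda\ell_{\rm tot}}\le e^{1/16}$, and $\Pr[\ell_{\rm tot}>\eps]\le2e^{-\iota}$. This implies $(\eps,2e^{-\iota})$-DP.

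(i) For Gaussians whose means differ by $b$, we have $\E e^{\lambda\ell}=e^{\lambda(\lambda+1)\|b\|^2/(2\sigma^2)}\le e^{\lambda^2\|b\|^2/\sigma^2}$.

(ii) Let $a_i$ be the singular values of $R(\calD)-R(\calD')$, and let $t=\lambda^2/\sigma^2$. Then $2t\sum_ia_i^2\le2ts^2\le1/16$. Applying the bound in (i) for fixed $g$ and then averaging gives
\[
\E e^{\lambda\ell}\le\prod_i(1-2ta_i^2)^{-1/2}\le e^{2ts^2}.
\]

(iii) Let the statistic be $u$ on $\calD$ and $u-b$ on $\calD'$, where $|b|\le s$. Put $a=\lambda s\le1/8$, $\psi(u)=\log(1+e^u)$ and $\pi=e^u/(1+e^u)$. Summing over the two outcomes,
\[
\log\E e^{\lambda\ell-\lambda^2c}=\big[\psi(u+\lambda b-4a^2)-\psi(u)\big]+\lambda\big[\psi(u-b)-\psi(u)\big].
\]
For $|t|\le1$ we have $\psi(u+t)-\psi(u)=\log(1+\pi(e^t-1))\le\pi(t+t^2)$. So the right side is at most
\[
\pi\big(-4a^2+(\lambda b-4a^2)^2+\lambda b^2\big)\le\pi a^2\big(-4+\tfrac94+1\big)\le0.\qquad\qed
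\]

\section{Omitted Proofs of Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:meta}}

The estimate $g_t$ is a sum of at most $\iota$ oracle answers, and the corresponding means telescope to $\nabla F(x_t)$. While all answers are correct, $\|g_t-\nabla F(x_t)\|\le\alpha/8$. A point returned from inside a run is then an $(\alpha,\gamma)$-SOSP. It suffices to show that, whatever happened earlier, a run is abandoned with all its answers correct with probability at most $1/2$. Indeed, $2^{-2\iota}\le e^{-\iota}$.

Fix a run. Stop it when it ends or when an answer is incorrect, and let all later steps be zero.

\emph{Progress.} By smoothness, a gradient step of length $h=\alpha/(4M)$ changes $F$ by at most
\[
-h\Big(\frac\alpha2-\frac\alpha8\Big)+\frac{Mh^2}2=-\frac{\alpha^2}{16M}.
\]
In an escape step of length $r=\gamma/\rho$ the linear term has mean zero. So the expected change of $F$ is at most
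\[
-\frac{\gamma r^2}4+\frac{\rho r^3}6=-\frac{\gamma^3}{12\rho^2}.
\]
Hence $F(x_t)+\prog$ is a supermartingale, and the final value of $\prog$ has mean at most $B$. It exceeds $4B$ with probability at most $1/4$. Also, the numbers $N_g$ of gradient steps and $N_e$ of escape steps satisfy
\[
h\,\E N_g\le\frac{4B}\alpha,\qquad r^2\,\E N_e\le\frac{12B}\gamma .
\]

\emph{Drift.} Write $x_t-x_{t^-}=a_t+b_t$, where $a_t$ sums the gradient steps and $b_t$ sums the escape steps taken at times in $[t^-,t)$. Then
\[
s_t^2\le2\min\{2G,M\|a_t\|\}^2+2M^2\|b_t\|^2\le4GM\|a_t\|+2M^2\|b_t\|^2 .
\]
Fix $j$ and consider the times $t$ with $t-t^-=2^j$. Their intervals $[t^-,t)$ are deterministic and disjoint, so $\sum_t\|a_t\|\le hN_g$. The escape steps are martingale differences, so $\sum_t\E\|b_t\|^2\le r^2\,\E N_e$. At most $\iota$ values of $j$ occur. Using $\gamma\ge M\alpha/G$,
\[
\E\sum_{t\ge1}s_t^2\le\iota\Big(\frac{16GBM}\alpha+\frac{24BM^2}\gamma\Big)\le\frac{40\,\iota\,GBM}\alpha .
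\]
By Markov's inequality, $\drift$ exceeds $V$ with probability at most $1/4$. \qed

\subsection{Proof of Lemma~\ref{lem:eig}}

\emph{Cost.} For symmetric $X,X'$, Duhamel's formula reads
\[
e^X-e^{X'}=\int_0^1e^{tX}(X-X')e^{(1-t)X'}\,dt .
\]
H\"older's inequality for Schatten norms, with exponents $2/t$, $\infty$ and $2/(1-t)$, bounds the Frobenius norm of the integrand by $\|e^X\|_F^t\,\|X-X'\|\,\|e^{X'}\|_F^{1-t}$. In any normed space, $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\max\{\|a\|,\|b\|\}$. So $X\mapsto e^X/\|e^X\|_F$ is $2$-Lipschitz from the operator norm to the Frobenius norm. The matrix $R$ is unchanged if $\bar A$ is replaced by $A$, so it has Frobenius sensitivity $2\iota s/\beta$. Since $\sigma^{-2}=O(p\iota)$, Lemma~\ref{lem:acct}(ii) bounds the cost of the first $6\iota$ releases by $O(\iota^4ps^2/\tau^2)$.

Let $\Phi_j=e^{-\bar A/(2^j\beta)}$. The matrix $\bar A\succeq0$ has sensitivity $2s$. By Duhamel's formula, $\Phi_j$ has sensitivity $2s/(2^j\beta)$ in operator norm. Each of the remaining $J\le\iota$ releases therefore costs $4s^2/(\beta\sigma)^2=O(\iota ps^2/\tau^2)$.

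\emph{Accuracy.} We have $\E\|Rg\|^2=1$ and $\E\|Rg\|^4\le3$. The Paley--Zygmund inequality gives $\Pr[\|Rg\|\ge1/2]\ge3/16$. Together with Fact~\ref{fact:tails}, this shows that the following hold except with negligible probability:
\begin{itemize}
\item one of the $6\iota$ vectors $Rg$ has norm at least $1/2$;
\item each of the $6\iota$ noise vectors has norm at most $1/100$, and each $g$ has $e^{-\iota}\|g\|\le1/100$;
\item $\|\nu_j\|\le2^{-j}\|y_{j-1}\|/100$ for all $j$.
\end{itemize}
The $\Phi_j$ are contractions, so $\|y_j\|\le2$ and $\|\nu_j\|\le2^{-j}/50$.

Let $W$ be the span of the eigenvectors of $\bar A$ with eigenvalue at most $\beta$. The denominator of $R$ is at least $1$, so $R$ has norm at most $e^{-\iota}$ on $W^\perp$. The longest released vector has norm at least $0.49$, and its component in $W^\perp$ has norm at most $0.02$. So the component of $y_0$ in $W$ has norm at least $0.99$. Now
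\[
y_J=\Phi_J\cdots\Phi_1y_0+\sum_{j=1}^J\Phi_J\cdots\Phi_{j+1}\nu_j ,
\]
and the eigenvalues of $\Phi_J\cdots\Phi_1$ on $W$ are at least $1/e$. Hence $\|y_J\|\ge0.99/e-0.02\ge1/3$.

Next, $\sup_{a\ge0}\sqrt a\,e^{-a/b}\le\sqrt b/2$ gives $\|\bar A^{1/2}\Phi_j\|\le\sqrt{2^j\beta}/2$. All these matrices commute, $\|\bar A\|\le8$, and $\sqrt8\,2^{-J}\le\sqrt\beta$. Therefore
\[
\|\bar A^{1/2}y_J\|\le\frac{\sqrt{2\beta}}2+\sum_{j=1}^{J-1}\frac{\sqrt{2^{j+1}\beta}}2\cdot\frac{2^{-j}}{50}+\sqrt8\cdot\frac{2^{-J}}{50}\le\sqrt\beta .
\]
It follows that $v^\top\bar Av\le9\beta=\tau$. \qed

\subsection{Proof of Theorem~\ref{thm:emp}}\label{app:emp}

\emph{Reductions.} If $\alpha\ge G$, then $\gamma\ge M$ and every point is an $(\alpha,\gamma)$-SOSP. So let $\alpha<G$. Since $\xi\ge1/n$, we get $BM/\alpha^2\le GBM/\alpha^3\le n^2$. If $\gamma\ge M$, let $\OH$ always answer \none; then there are no escape steps. Otherwise $B\rho^2/\gamma^3\le BM^2\rho^2/\gamma^5\le n^2$. In both cases a run has $O(n^2)$ steps, so Lemma~\ref{lem:meta} applies and the running time is polynomial. The choice of $\alpha$ and $\gamma$, which includes $\gamma\ge M\alpha/G\ge\Lambda M\xi$, gives
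\begin{equation}\label{eq:budget}
\frac{dV}{n^2\alpha^2}=O\Big(\frac{\iota\eps^2}{\Lambda^2}\Big),\qquad
\frac{dM^2K}{n^2\gamma^2}=O\Big(\frac{\eps^2}{\Lambda^2}\Big).
\end{equation}

\emph{Gradient oracle.} Return the average of $q$ over $\calD$ plus $\calN(0,\sigma^2I)$, where $\sigma=\alpha/(8\iota(\sqrt d+\sqrt{2\iota}))$. The answer is correct except with negligible probability. The sensitivity is $2s/n$, so a call costs $O(\iota^3ds^2/(n\alpha)^2)$. Over all runs $\sum s^2\le2\iota V$. By \eqref{eq:budget} the total cost is $O(\iota^5\eps^2/\Lambda^2)$.

\emph{Curvature oracle.} Put $\tau=\gamma/(10M)$ and $H=\nabla^2F(x)/M$. For later use we describe the oracle for any matrix $A$ with $\|A-H\|\le\tau$; here $A=H$. Compute $v=\Eig(A,\tau)$ and release $a=v^\top Av+\calN(0,\tau^2/(2\iota))$. Return $v$ if $a\le-7\tau$, and \none\ otherwise.

Except with negligible probability, $|a-v^\top Av|\le\tau$ and $v^\top Av\le\lmin(A)+\tau$. If $v$ is returned, then $v^\top Hv\le-5\tau$. If \none\ is returned, then $\lmin(H)\ge a-3\tau\ge-10\tau$. Both answers are correct. Here $A$ has sensitivity $2/n$, so a call costs $O(\iota^4dM^2/(n\gamma)^2)$. There are at most $2\iota K$ calls, and by \eqref{eq:budget} their total cost is $O(\iota^5\eps^2/\Lambda^2)$.

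These cost bounds hold on every transcript and every dataset. For large $C_1$ they sum to at most $\eps^2/(16\iota^2)$, so Lemma~\ref{lem:acct} gives privacy. Lemma~\ref{lem:meta} and a union bound over the calls give accuracy. \qed

\subsection{Proof of Lemma~\ref{lem:cal}}

We first show that good weights exist. They are used only in the analysis.

\begin{lemma}\label{lem:weights}
Let $S=(z_1,\dots,z_m)\sim\calP^m$, and let $Y$ be the output of an $(\eta,2e^{-\iota})$-DP algorithm on $S$, with $\eta\le1$. Suppose that $Y$ determines a list of $k$ queries of size $p$, each of norm at most $4$ pointwise. There are numbers $a_1,\dots,a_m\in[e^{-\eta},e^\eta]$ and a function $r:\calZ\to[e^{-\eta},e^\eta]$, all determined by $(Y,S)$, with the following property. Except with probability $4(kp+\sqrt m)e^{-\iota}$, every query $q$ in the list satisfies
\[
\text{\rm(a)}\ \ \Big\|\frac1m\sum_ia_iq(z_i)-\calP[q]\Big\|\le75\sqrt{\iota/m},\qquad
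\text{\rm(b)}\ \ \big\|S[q]-\calP[rq]\big\|\le75\sqrt{\iota/m}.
\]
\end{lemma}

\begin{proof}
Let $Y_i=(Y,z_1,\dots,z_{i-1})$, and let $z'\sim\calP$ be independent of everything else. Let $\mu$ and $\nu$ be the densities of $(z_i,Y_i)$ and $(z',Y_i)$ with respect to a common dominating measure. Running the algorithm with $z'$ in place of $z_i$ turns the law of $(z_i,Y_i)$ into the law of $(z',Y_i)$. So privacy gives
\[
\int(\mu-e^\eta\nu)_+\le2e^{-\iota},\qquad\int(\nu-e^\eta\mu)_+\le2e^{-\iota}.
\]
Let $r_i$ be $\mu/\nu$ clipped to $[e^{-\eta},e^\eta]$. Then $\int|\mu-r_i\nu|\le4e^{-\iota}$. Let $t_i$ be the total variation norm of the signed measure $\mathrm{Law}(z_i\mid Y_i)-r_i(\cdot,Y_i)\calP$. The two joint laws have the same marginal for $Y_i$, so $\E t_i\le4e^{-\iota}$. Except with probability $4\sqrt m\,e^{-\iota}$, we have $\frac1m\sum_it_i\le m^{-1/2}$.

Put $a_i=1/r_i(z_i,Y_i)$ and $r=\frac1m\sum_ir_i(\cdot,Y_i)$. Each listed query $q$ is determined by $Y_i$, so
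\[
\big\|\E[a_iq(z_i)\mid Y_i]-\calP[q]\big\|\le4e\,t_i,\qquad
\big\|\E[q(z_i)\mid Y_i]-\calP[r_i(\cdot,Y_i)q]\big\|\le4t_i .
\]
Both $a_iq(z_i)$ and $q(z_i)$ are determined by $Y_{i+1}$. Subtracting their conditional means gives two martingale difference sequences of norm at most $8e<22$. By Theorem~\ref{thm:azuma}, each has average of norm at most $22\sqrt{8\iota/m}$, except with probability $2pe^{-\iota}$. A union bound over the $2k$ sequences finishes the proof, since $22\sqrt8+4e<75$.
\end{proof}

\emph{Privacy of the calibrator.} Call the releases made for a given $j$ \emph{level} $j$. They read only $S_j$ and $S_{j+1}$. The matrix $\Delta$ has norm at most $4$ and sensitivity $4/m$. Since $\eps_j>\theta$ for $j<L$, the test at level $j$ fires at most $9\eps_j^2/\theta^2$ times. By Lemmas~\ref{lem:acct} and~\ref{lem:eig}, the total cost of level $j$ is
\[
\frac{9\eps_j^2}{\theta^2}\cdot O\Big(\frac{\iota^4p}{m^2\theta^2}\Big)=O\Big(\frac{\eps_j^2}{C_2^4\iota^2}\Big)\le\frac{\eps_j^2}{128\iota^2}.
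\]
A block $S_j$ with $j\ge2$ is read only by levels $j-1$ and $j$, at total cost at most $5\eps_j^2/(128\iota^2)$. The block $S_1$ is read by level $1$ and by the outside algorithm, and obeys the same bound. By Lemma~\ref{lem:acct}, the whole transcript $Y$ is $(\eps_j,2e^{-\iota})$-DP with respect to $S_j$, for all values of the other records.

\emph{Good weights.} Take $C_2\ge75$, so that the errors in Lemma~\ref{lem:weights} are at most $\theta$. Fix $j<L$. The queries $q_{j+1}$ that reach level $j$, one per call, are determined by $Y$. Apply part (b) to $S_{j+1}$, treating the other records as internal randomness. This gives a function $r$ determined by $(Y,S_{j+1})$. The pair $(Y,S_{j+1})$ is $(\eps_j,2e^{-\iota})$-DP with respect to $S_j$. So part (a) applies to $S_j=(z_1,\dots,z_m)$ and the queries $rq_{j+1}$. Put $w_i^*=a_ir(z_i)$, which lies in $[e^{-2\eps_j},e^{2\eps_j}]\subseteq[1-4\eps_j,1+4\eps_j]$. Except with negligible probability, all these queries satisfy
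\begin{equation}\label{eq:comp}
\Big\|\frac1m\sum_iw_i^*q_{j+1}(z_i)-S_{j+1}[q_{j+1}]\Big\|\le2\theta .
\end{equation}

\emph{No abort.} Except with negligible probability, every test that fires has $\|\Delta\|\ge6\theta$, every test that does not fire has $\|\Delta\|\le8\theta$, and every call to $\Eig$ succeeds. The least eigenvalue of $\mathrm{diag}(-\Delta,\Delta)$ is $-\|\Delta\|$, so every update has $\langle X,\Delta\rangle\ge5\theta$. The nuclear norm of $X$ is at most $1$. Hence $\phi(z)=\langle X,q_{j+1}(z)\rangle$ satisfies $|\phi|\le2$, and by \eqref{eq:comp}
\[
\frac1m\sum_i\big(w_j(z_i)-w_i^*\big)\phi(z_i)\ge\langle X,\Delta\rangle-2\theta\ge3\theta .
\]
Consider $\Psi=\frac1m\sum_i(w_j(z_i)-w_i^*)^2$, which starts at no more than $16\eps_j^2$. Clipping does not increase $\Psi$, so each update lowers it by at least $6\theta^2-4\theta^2=2\theta^2$. There are thus at most $8\eps_j^2/\theta^2$ updates, and the calibrator does not abort.

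\emph{Accuracy.} When the loop at level $j$ ends, $\|S_j[q_j]-S_{j+1}[q_{j+1}]\|\le8\theta$. Part (b) applied to $S_L$ gives $\|S_L[q]-\calP[q]\|\le\theta+(e^{\eps_L}-1)\le3\theta$, except with negligible probability. These errors sum to at most $8\iota\theta$. \qed

\subsection{Proof of Theorem~\ref{thm:pop}}

The reductions of Section~\ref{app:emp} and the bounds \eqref{eq:budget} hold as before. From $\alpha<G$ we get $n\ge\Lambda^2$, so $m=\Theta(n/\iota)$. The two calibrators own disjoint sets of records. If either aborts, the algorithm stops and outputs $0$.

\emph{Gradient oracle.} Given $(q,s)$, return $0$ if $s=0$. Otherwise release a uniformly random orthogonal matrix $U$, and put $b=2s\sqrt{\iota/d}$. For $l=1,\dots,d$, let $\phi_l(z)$ be $(Uq(z))_l/b$ clipped to $[-1,1]$. Submit $\phi_l$ to the scalar calibrator, obtain a function $\tilde\phi_l$, and release
\[
a_l=S_1[\tilde\phi_l]+\calN(0,\sigma^2),\qquad\sigma=\frac{\alpha}{50\iota^2s}.
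\]
Return $b\,U^\top(a_1,\dots,a_d)^\top$. A call costs $d(4/m)^2/\sigma^2=O(\iota^6ds^2/(n\alpha)^2)$ on $S_1$. By \eqref{eq:budget} the total is $O(\iota^8\eps^2/\Lambda^2)$.

\emph{Curvature oracle.} Submit $q=\nabla^2f(x;\cdot)/M$ to the matrix calibrator. Run the oracle of Section~\ref{app:emp} on $A=S_1[q_1]$, where $S_1$ is now the first block of that calibrator. This matrix has norm at most $2$ and sensitivity $4/m$. A call costs $O(\iota^6dM^2/(n\gamma)^2)$, and by \eqref{eq:budget} the total is $O(\iota^7\eps^2/\Lambda^2)$.

\emph{Privacy.} Since $\Lambda=C_1\iota^5$, both totals are at most $\eps_1^2/(32\iota^2)$ for large $C_1$. So Lemma~\ref{lem:cal} applies to both calibrators. Every record belongs to at most one of them, and the other records are not read. The algorithm is therefore $(\eps,\delta)$-DP.

\emph{Accuracy.} We ignore events of negligible probability. For the curvature oracle, Lemma~\ref{lem:cal} gives $\|A-\nabla^2\FP(x)/M\|\le\kappa_d\le\gamma/(10M)$, because $\gamma\ge\Lambda Md^{1/4}/\sqrt n$. So its answers are correct.

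For the gradient oracle, $U$ is independent of $q$. By Fact~\ref{fact:tails}, a fixed $z$ has a clipped coordinate with probability at most $2de^{-2\iota}$ over $U$. By Markov's inequality, the set of such $z$ has $\calP$-measure at most $2de^{-\iota}$, except with probability $e^{-\iota}$. Clipping moves $q(z)$ by at most $s$, and $s\le2G$. The error of the answer is therefore at most
\[
2de^{-\iota}s+b\sqrt d\,\big(\kappa_1+\sigma\sqrt{2\iota}\big)\le O\Big(\frac{\iota^{7/2}G}{\sqrt n}\Big)+\frac{\alpha}{16\iota}\le\frac\alpha{8\iota},
\]
where the last step uses $\alpha\ge\Lambda G/\sqrt n$. All answers are thus correct, and Lemma~\ref{lem:meta} completes the proof. \qed

\section{Omitted Proofs of Section~\ref{sec:more}}

\subsection{Proof of Theorem~\ref{thm:lowdim}}

We have $\gamma\ge M\alpha/G$, and we may again assume $\alpha<G$. Since $\chi^3\ge\rho^2/(GM)$, we get $B\rho^2/\gamma^3\le GBM/\alpha^3\le n^2$. So runs have $O(n^2)$ steps and Lemma~\ref{lem:meta} applies. We keep $\Og$ and replace $\OH$ as follows.

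With each call $\Og(q,s_t)$, also estimate the mean of $Q=\nabla^2f(x_t;\cdot)-\nabla^2f(x_{t^-};\cdot)$, or of $Q=\nabla^2f(x_0;\cdot)$ when $t=0$. Pointwise, $\|Q\|\le s':=\min\{2M,\chi s_t\}$. If $s'=0$, the estimate is $0$. Otherwise, for $\FD$ take the average of $Q$ over $\calD$. For $\FP$ submit $Q/s'$ to the matrix calibrator and take $s'S_1[q_1]$. In both cases add independent $\calN(0,\sigma^2)$ noise to all entries, with $\sigma=\gamma/(8\iota(2\sqrt d+\sqrt{2\iota}))$, and symmetrize.

The Frobenius sensitivity is $O(\iota\sqrt d\,\chi s_t/n)$. So the cost of this release is
\[
O\Big(\frac{\iota^5d^2\chi^2s_t^2}{n^2\gamma^2}\Big)=O\Big(\frac{\iota^5ds_t^2}{n^2\alpha^2}\Big).
\]
By the first bound in \eqref{eq:budget}, the total is $O(\iota^7\eps^2/\Lambda^2)$. Privacy follows as before, and Lemma~\ref{lem:cal} applies in the population case.

Except with negligible probability, the noise has norm at most $\gamma/(8\iota)$. For $\FP$ the calibration error is at most $2M\kappa_d\le\gamma/(8\iota)$, because $\gamma\ge\Lambda M\sqrt{d/n}$. Summing at most $\iota$ estimates along the tree gives a matrix $H_t$ with $\|H_t-\nabla^2F(x_t)\|\le\gamma/4$. Let $\OH(x_t)$ return a bottom eigenvector of $H_t$ if $\lmin(H_t)\le-3\gamma/4$, and \none\ otherwise. Both answers are correct, and they need no further release. \qed

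\subsection{Proof of Corollary~\ref{cor:warm}}

Let $c$ be the center of the ball, and take a $(D/n)$-net of the ball with at most $(n+1)^d$ points. On the ball, $|f(x;z)-f(c;z)|\le GD/2$. Run the exponential mechanism \cite{MT07} with parameter $\eps/2$ on the empirical average of these centered losses. For scores of sensitivity $s$ on $N$ candidates, it returns a candidate within $O(s(\log N+\iota)/\eps)$ of the best, except with probability $e^{-\iota}$. This gives a point whose empirical risk is within $O(\iota GDd/(n\eps))$ of the minimum over the ball.

For $\FP$, do this on half of the data. Hoeffding's inequality and a union bound over the net add $O(GD\sqrt{\iota d/n})$ to the excess risk.

In both cases, move the origin to the selected point. Then apply Theorem~\ref{thm:emp}, or Theorem~\ref{thm:pop} on the other half of the data, with parameters $\eps/2$, $\omega/2$ and $B=O(\iota GD\zeta)$. Privacy follows by composition, since it does not depend on $B$ being a valid bound. The stated rates follow from $\xi\le\zeta\le1$. \qed

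\end{document}
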